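\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ndp}{\mathrm{dp}}
\newcommand{\claim}[2]{\medskip\noindent\textbf{Claim #1:} \emph{#2}\par\smallskip\noindent\emph{Proof of Claim #1:}}

\begin{document}

\title{Exact capacitated domination beyond uniqueness: the complexity of having few equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Nash subgraphs of a capacitated graph describe the pure equilibria of a public goods game with limited sharing. Gutin, Neary and Yeo proved that uniqueness of the Nash subgraph is decidable in polynomial time, while uniqueness of the set of providers, the $D$-set, is {\sf co-NP}-complete. We strengthen both results. Whether an $n$-vertex graph with capacities at most $k$ has at most $t$ Nash subgraphs can be decided in time $\min\{n^t,t^{O(k)}\}\,n^{O(1)}$. The first exponent is optimal up to an additive constant under the Strong Exponential Time Hypothesis, and the second up to a factor $O(\log k)$ under the Exponential Time Hypothesis. All Nash subgraphs can be listed in output-polynomial time when capacities are bounded, but not in general unless ${\sf P}={\sf NP}$; this answers a question of the same authors. Finally, for uniform capacity $k$ and maximum degree at most $\Delta$, uniqueness of the $D$-set is decidable in polynomial time if $k\le1$ or $\Delta\le k+1$, and is {\sf co-NP}-complete otherwise.
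\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that each vertex of a graph needs a good, which it can either buy or obtain from a neighbour who has bought it. If buyers share with all their neighbours, the stable sets of buyers are the independent dominating sets \citep{BK}. \citet{GGHN} introduced a model in which each buyer shares with a prescribed number of neighbours, its \emph{capacity}. A pure equilibrium is then recorded by a \emph{Nash subgraph}. This consists of the set $D$ of buyers, called the \emph{$D$-set}, the set $P$ of the other vertices, and the edges along which the good is shared. Each buyer uses its whole capacity on vertices of $P$, and each vertex of $P$ is served.

\citet{GNY} studied when this model makes a single prediction. They showed that one can test in polynomial time whether there is only one Nash subgraph. They also showed that, when all vertices have the same capacity $k$, testing whether there is only one $D$-set is polynomial for $k\le1$ and {\sf co-NP}-complete for $k\ge2$. They closed by asking whether all Nash subgraphs of a capacitated graph $(G,\kappa)$ on $n$ vertices can be generated in time $\ndp(G,\kappa)\,n^{O(1)}$, where $\ndp(G,\kappa)$ is their number.

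A model with a handful of equilibria is still informative, provided that we can find them and be sure that there are no others. We therefore consider the following problems, the first of which is the uniqueness problem for Nash subgraphs when $t=1$.

\medskip
{\sc Few Nash Subgraphs}: \emph{given $(G,\kappa)$ and a positive integer $t$, is $\ndp(G,\kappa)\le t$?}

\medskip
{\sc $D$-set Uniqueness}: \emph{given $(G,\kappa)$, do all its Nash subgraphs have the same $D$-set?}

\medskip
Our main result is that {\sc Few Nash Subgraphs} can be solved in time
\[
\min\{n^{t},\,t^{O(k)}\}\cdot n^{O(1)},
\]
where $k\ge 1$ is an upper bound on the capacities and the hidden constants are absolute. If the answer is yes, the algorithm also lists the Nash subgraphs. The problem is thus in {\sf P} for every fixed $t$, with arbitrary capacities. For every fixed $k$, with arbitrary degrees, the Nash subgraphs can be listed in \emph{output-polynomial} time, that is, in time polynomial in $n$ and $\ndp(G,\kappa)$.

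Neither bound can be improved by much under standard hypotheses. The Strong Exponential Time Hypothesis (SETH) excludes time $O(n^{t-1-\varepsilon})$ for each fixed $t\ge3$ and $\varepsilon>0$, and the Exponential Time Hypothesis (ETH) excludes time $t^{o(k/\log k)}n^{O(1)}$. When neither $t$ nor $k$ is fixed, the problem is {\sf co-NP}-complete even for $t\le n$. Hence the generation question of \citet{GNY} has a negative answer unless ${\sf P}={\sf NP}$.

The hardness proofs of \citet{GNY} for {\sc $D$-set Uniqueness} use vertices of unbounded degree. We determine the exact degree at which hardness begins. For uniform capacity $k\ge2$, the problem is polynomial on graphs of maximum degree at most $k+1$ and {\sf co-NP}-complete on bipartite graphs of maximum degree at most $k+2$.

To our knowledge, no polynomial-time algorithm for general capacitated graphs was known for any $t\ge2$. When every capacity equals the degree, Nash subgraphs correspond to maximal independent sets, which can be listed with polynomial delay \citep{TIAS}. \citet{KKMMO} list minimal capacitated dominating sets with polynomial delay in graphs of bounded degree. Those sets differ from $D$-sets, which need not be minimal and whose members must use their capacities in full. \citet{DGJNY} study the model on digraphs, where a pure equilibrium may fail to exist.

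Section~\ref{sec:prel} contains definitions and the known results that we use. Section~\ref{sec:struct} describes the structure of capacitated graphs with few Nash subgraphs, and Section~\ref{sec:alg} turns this into an algorithm. The lower bounds are proved in Section~\ref{sec:lower} and the dichotomy for $D$-sets in Section~\ref{sec:D}. Section~\ref{sec:conc} lists open questions.

\section{Preliminaries}\label{sec:prel}

A \emph{capacitated graph} $(G,\kappa)$ is a finite simple graph $G=(V,E)$ with a function $\kappa:V\to\mathbb Z_{\ge0}$. We write $n=|V|$, $N(v)$ for the neighbourhood of $v$, $d(v)=|N(v)|$ and $N(S)=\bigcup_{v\in S}N(v)$. For a function $c$ on vertices, $c(S)=\sum_{v\in S}c(v)$. The notation $O^*$ suppresses polynomial factors.

Capacity in excess of the degree plays no role in the model, so, following \citet{GNY}, we always assume that $\kappa(v)\le d(v)$. Accordingly, \emph{uniform capacity $k$} means that $\kappa(v)=\min\{k,d(v)\}$ for all $v$.

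\begin{definition}
A \emph{Nash subgraph} of $(G,\kappa)$ is a triple $H=(D,P;E')$ in which $D$ and $P$ partition $V$, and $E'$ is a set of edges of $G$ between $D$ and $P$, such that $d_H(v)=\kappa(v)$ for all $v\in D$ and $d_H(v)\ge1$ for all $v\in P$. We call $D$ the \emph{$D$-set} of $H$. The number of such triples is denoted by $\ndp(G,\kappa)$.
\end{definition}

\begin{theorem}[\citealp{GGHN}]\label{thm:exist}
For every capacitated graph, $\ndp(G,\kappa)\ge1$.
\end{theorem}

Let $X=\{v:\kappa(v)=d(v)\}$, $Y=N(X)\setminus X$ and $Z=V\setminus(X\cup Y)$. In a Nash subgraph, a vertex of $X\cap D$ is joined to all its neighbours. Hence \emph{a vertex of $X$ with a neighbour in $D$ lies in $P$}. We use this fact without further comment. For $W\subseteq Y$ let
\[
L(W)=\{v\in X\cup Z: |N(v)\cap W|>d(v)-\kappa(v)\}.
\]
The next theorem is needed only in Section~\ref{sec:D}.

\begin{theorem}[\citealp{GNY}]\label{thm:GNY}
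(a) Suppose that every non-isolated vertex has positive capacity. Then the $D$-set is unique if and only if $X\cup Z$ is independent and $|L(W)|>\kappa(W)$ for every non-empty $W\subseteq Y$.

(b) {\sc $D$-set Uniqueness} is in {\sf P} when $Z=\emptyset$, and also for uniform capacity $0$ or $1$.
\end{theorem}

A \emph{star system} consists of a set $A\subseteq V$ of \emph{centres} and, for each $a\in A$, a set $S_a\subseteq N(a)\setminus A$ of size $\kappa(a)$. A vertex is \emph{uncovered} if it lies neither in $A$ nor in any $S_a$. The system is \emph{safe} if every uncovered vertex $v$ has at least $\kappa(v)$ neighbours outside $A$. For example, an independent subset of $X$, with $S_x=N(x)$, is a safe system. A Nash subgraph $H$ \emph{extends} the system if $A\subseteq D$ and $N_H(a)=S_a$ for all $a\in A$.

The following lemma isolates an extension step used by both \citet{GGHN} and \citet{GNY}.

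\begin{lemma}\label{lem:extend}
Every safe star system is extended by some Nash subgraph.
\end{lemma}
\begin{proof}
Let $U$ be the set of uncovered vertices. By Theorem~\ref{thm:exist}, the graph $G[U]$ with capacities $\min\{\kappa(v),d_{G[U]}(v)\}$ has a Nash subgraph $(D',P';E')$. Add the given stars to it. If $v\in D'$ has fewer than $\kappa(v)$ edges, then it has exactly $d_{G[U]}(v)$. By safety, $v$ has at least $\kappa(v)-d_{G[U]}(v)$ neighbours in $\bigcup_a S_a$, and we join it to that many of them. The result is a Nash subgraph with $D$-set $A\cup D'$.
\end{proof}

\section{Structure of Capacitated Graphs with Few Nash Subgraphs}\label{sec:struct}

Throughout this section and the next, $k\ge1$ is an upper bound on the capacities, and
\[
s=\ndp(G,\kappa),\qquad K=\max\{k+1,4\},\qquad \lambda=K\log_K s .
\]
Thus $K^\lambda=s^K$. We will use the inequality
\begin{equation}\label{eq:log}
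b\le K\log_K b\qquad(2\le b\le K),
\end{equation}
which holds at both ends of the interval, and hence throughout by concavity.

We split $V\setminus X$ into
\[
F=\{v\notin X:|N(v)\cap X|\ge\kappa(v)\}\quad\text{and}\quad R=V\setminus(X\cup F).
\]
A vertex of $F\cap D$ can always spend its spare capacity on its neighbours in $X$, which makes $F$ amenable to matching techniques. The three lemmas below show that there is little to guess outside $F$ when $s$ is small.

\begin{lemma}\label{lem:R}
$|R|\le\min\{2s,2\lambda\}$.
\end{lemma}
\begin{proof}
For $v\in R$ let $\kappa'(v)=\kappa(v)-|N(v)\cap X|$, so that $1\le\kappa'(v)\le k$. Given a star system with centre set $A$, the \emph{slack} of $v$ is $|N(v)\setminus A|-\kappa(v)$. Call the system \emph{loose} if $A\subseteq R$, each $S_a$ contains $N(a)\cap X$, and every uncovered vertex of $R$ has positive slack. The empty system is loose. Every loose system is safe, since an uncovered vertex of $X$ has no neighbour in $A$, and a vertex $v\in F$ has at least $\kappa(v)$ neighbours in $X$.

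Consider a loose system with an uncovered vertex in $R$. Choose such a vertex $u$ with minimum slack and, subject to this, with $\kappa'(u)$ maximum. Put $b=\kappa'(u)+1$. As $u$ has at least $b$ neighbours outside $A\cup X$, there are at least $b$ sets $S_u$ of size $\kappa(u)$ with $N(u)\cap X\subseteq S_u\subseteq N(u)\setminus A$. Take any of them and make $u$ a centre. Only neighbours of $u$ lose slack, and they lose one unit each.

If $u$ had slack at least $2$, then the new system is loose by the choice of $u$. If $u$ had slack $1$, then $N(u)\setminus(A\cup S_u)$ consists of a single vertex $w$. The new system is loose unless $w$ is an uncovered vertex of $R$ whose slack has fallen from $1$ to $0$. In that event $\kappa'(w)\le\kappa'(u)$, and we make $w$ a centre too, letting $S_w$ consist of its $\kappa(w)$ neighbours that are not centres. No uncovered vertex is adjacent to $w$, so the resulting system is loose.

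We have obtained at least $b$ larger loose systems, with distinct sets $S_u$. In each, the number of uncovered vertices of $R$ has dropped by at least $1$ and at most $2b$. No Nash subgraph extends two of them, so one of them has at most a $1/b$ fraction of the extensions of the old system. Move to that one.

Start from the empty system and repeat this step until no vertex of $R$ is uncovered. The last system has an extension by Lemma~\ref{lem:extend}. Hence the values $b_1,\dots,b_p\in[2,K]$ used along the way satisfy $\prod_i b_i\le s$ and $|R|\le2\sum_i b_i$. Finally, $\sum_i b_i\le\prod_i b_i\le s$, and $\sum_i b_i\le\lambda$ by \eqref{eq:log}.
\end{proof}

If $D\cap R=A$, a vertex $r\in A$ may be forced to serve some vertices of $F$. To record this, let
\[
c_A(r)=\min\{\kappa(r),\,|N(r)\setminus(F\cup A)|\}.
\]
A \emph{selection} for $A\subseteq R$ is a family $(B_r)_{r\in A}$ with $B_r\subseteq N(r)\cap F$ and $|B_r|=\kappa(r)-c_A(r)$.

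\begin{lemma}\label{lem:select}
Every $A\subseteq R$ has at most $s$ selections.
\end{lemma}
\begin{proof}
Let $A^+=\{r\in A:c_A(r)<\kappa(r)\}$. Given a selection, take the star system with centre set $A^+$ and $S_r=B_r\cup(N(r)\setminus(F\cup A))$. Each $v\in F\cup(A\setminus A^+)$ has at least $\kappa(v)$ neighbours outside $F\cup A$. An uncovered vertex outside $F\cup A$ has no neighbour in $A^+$. So the system is safe, and some Nash subgraph $H$ extends it. We can recover the selection from $H$, because $B_r=N_H(r)\cap F$ for $r\in A^+$ and $B_r=\emptyset$ otherwise.
\end{proof}

Adapting a standard term from domination theory, we call an independent set $J\subseteq X$ \emph{irredundant} if each $x\in J$ has a neighbour $x'\in X\cup R$ that is adjacent to no other vertex of $J$. Subsets of irredundant sets are irredundant. Every independent set $J\subseteq X$ has an irredundant subset $J_0$ with $N(J_0)\setminus F=N(J)\setminus F$: take a minimal subset satisfying this equation.

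\begin{lemma}\label{lem:irr}
Every irredundant set has at most $s-1$ vertices, and there are at most $s^{17K}$ irredundant sets.
\end{lemma}
\begin{proof}
Let $J$ be irredundant, and fix the vertices $x'$, which are distinct.

\claim{A}{$|J|\le s-1$.}
For $x\in J$, take the independent set $(J\setminus\{x\})\cup\{x'\}$ as the set of centres. Let $S_y=N(y)$ for $y\in J\setminus\{x\}$. Let $S_{x'}$ be a set of $\kappa(x')$ neighbours of $x'$ containing $N(x')\cap X$; this exists as $x'\in X\cup R$. An uncovered vertex $v$ is adjacent to no centre except possibly $x'$. If it is adjacent to $x'$, then $v\notin X$ and so $d(v)-1\ge\kappa(v)$. The system is therefore safe, and it yields a Nash subgraph with $D\cap J=J\setminus\{x\}$. There is also one with $J\subseteq D$, so $s\ge|J|+1$. $\diamond$

\claim{B}{$|J|\le4\lambda$.}
By Lemma~\ref{lem:R}, at most $2\lambda$ of the vertices $x'$ lie in $R$. Let $Q$ be the set of those in $X$. We show that $|Q|\le2\lambda$. For $s<K$ this follows from Claim~A and \eqref{eq:log}, so suppose that $s\ge K$, and let $j=\lfloor|Q|/K\rfloor$.

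Vertices of $X$ have degree less than $K$. By choosing vertices one at a time, we see that $Q$ has at least $(jK)((j-1)K)\cdots K/j!=K^j$ independent subsets of size $j$. For each such subset $Q'$, the set $Q'\cup\{x\in J:x'\notin Q'\}$ is an independent subset of $X$. Lemma~\ref{lem:extend} then gives a Nash subgraph with $D\cap J=\{x\in J:x'\notin Q'\}$. Hence $K^j\le s$, and $|Q|\le K(\log_Ks+1)\le2\lambda$. $\diamond$

\medskip
All irredundant sets lie in the set $X^+$ of vertices of $X$ with a neighbour in $X\cup R$. At most $k|R|\le2K\lambda$ vertices of $X$ have a neighbour in $R$. Now take a maximal induced matching of $G[X]$. Picking one end of each of its edges gives an irredundant set, so it has at most $4\lambda$ edges. By maximality, every non-isolated vertex of $G[X]$ is within distance $2$ in $G[X]$ of a matched vertex, and a ball of radius $2$ in $G[X]$ has at most $K^2$ vertices. Thus $|X^+|\le2K\lambda+8K^2\lambda\le9K^2\lambda$. By Claim~B, the number of irredundant sets is at most
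\[
\sum_{i\le4\lambda}\binom{|X^+|}{i}\le K^{8\lambda}(1+K^{-2})^{|X^+|}\le K^{8\lambda}e^{9\lambda}\le K^{17\lambda}=s^{17K}.\qedhere
\]
\end{proof}

\section{Listing the Nash Subgraphs}\label{sec:alg}

We now show that once the objects of Section~\ref{sec:struct} have been guessed, the rest of a Nash subgraph can be found efficiently.

\begin{definition}
A \emph{profile} consists of an irredundant set $J_0$, a set $A\subseteq R$ and a selection $(B_r)$ for $A$. A Nash subgraph $H=(D,P;E')$ \emph{fits} the profile if
\[
J_0\subseteq D,\qquad N(D\cap X)\setminus F=N(J_0)\setminus F,\qquad D\cap R=A,
\]
and $B_r\subseteq N_H(r)$ for all $r\in A$.
\end{definition}

Every Nash subgraph $H$ fits some profile. Indeed, $D\cap X$ is independent, so a suitable $J_0$ exists. Moreover, each $r\in A=D\cap R$ has $\kappa(r)$ neighbours in $H$, none of them in $A$, so at least $\kappa(r)-c_A(r)$ of them lie in $F$.

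\begin{lemma}\label{lem:profile}
The Nash subgraphs that fit a given profile can be listed with polynomial delay.
\end{lemma}
\begin{proof}
Let $B=\bigcup_{r\in A}B_r$ and $C=N(J_0)\setminus F$. If $A\cap C\ne\emptyset$ then nothing fits, so assume that $A\cap C=\emptyset$. Let
\[
I=\{x\in X\setminus C: N(x)\setminus F\subseteq C\}.
\]
The set $I$ is independent, contains $J_0$ and has no neighbour in $A$. In this proof $J$ always denotes a set with $J_0\subseteq J\subseteq I$, so that $N(J)\setminus F=C$. Put
\[
F_J=F\setminus(B\cup N(J)),\qquad T_J=(X\cup R)\setminus(J\cup A\cup C).
\]
Let $c(v)=c_A(v)$ for $v\in A$ and $c(v)=\kappa(v)$ for $v\in F$. In both cases $v$ has at least $c(v)$ neighbours outside $F\cup A$.

Say that a set $T$ can be \emph{assigned} to $U\subseteq A\cup F$ if each vertex of $T$ can be mapped to a neighbour in $U$ so that every $v\in U$ is used at most $c(v)$ times. This can be tested by bipartite matching. For $W\subseteq F_J$, call $(J,W)$ \emph{feasible} if $T_J\cup(F_J\setminus W)$ can be assigned to $A\cup W$. Note that
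\begin{equation}\label{eq:T}
T_J\cup(F_J\setminus W)=V\setminus(J\cup A\cup W\cup N(J)\cup B).
\end{equation}

\claim{A}{The $D$-sets of the fitting Nash subgraphs are exactly the sets $J\cup A\cup W$ with $(J,W)$ feasible.}
Suppose that $H$ fits, and let $J=D\cap X$ and $W=D\cap F$. Since $N(J)\cup B\subseteq P$ and $N(J)\setminus F=C$, we have $J_0\subseteq J\subseteq I$ and $W\subseteq F_J$. Each vertex of the set \eqref{eq:T} is joined in $H$ to a vertex of $A\cup W$. Each $v\in W$ has $c(v)$ edges in $H$, and each $r\in A$ has $c(r)$ edges other than those to $B_r$. Hence $(J,W)$ is feasible.

Conversely, let $(J,W)$ be feasible and put $D=J\cup A\cup W$. This set is disjoint from $N(J)\cup B$. Take all edges incident with $J$, the edges from each $r\in A$ to $B_r$, and the edges of an assignment. They join $D$ to $P=V\setminus D$, and by \eqref{eq:T} they meet every vertex of $P$. Each $v\in A\cup W$ has at least $c(v)$ neighbours outside $F\cup A$. None of these is in $J$, so all are in $P$. If the assignment uses $v$ exactly $a$ times, we can therefore add $c(v)-a$ new edges from $v$ to such neighbours. Now $v$ has degree $\kappa(v)$, and we have a fitting Nash subgraph. $\diamond$

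\medskip
Enlarging $W$ within $F_J$ preserves feasibility. Hence $J$ occurs in a feasible pair if and only if $T_J$ can be assigned to $A\cup F_J$. Call such a set $J$ \emph{good}. The use of Hall's theorem in the next claim resembles that in the proof of Theorem~\ref{thm:GNY}(a) by \citet{GNY}.

\claim{B}{Given $J$, we can in polynomial time either establish that $J$ has no good superset, or find a good superset of $J$ that is contained in all the others.}
If $J$ is good we return it. Otherwise, by deleting vertices one at a time, find a minimal set $S\subseteq T_J$ that cannot be assigned to $A\cup F_J$. Write $\Gamma(S')=N(S')\cap(A\cup F_J)$. By Hall's theorem, $|S|>c(\Gamma(S))$, while $|S'|\le c(\Gamma(S'))$ for all proper subsets $S'$ of $S$.

Let $J^*\supseteq J$ be good and let $S_1=S\cap J^*$. The set $S\setminus S_1$ lies in $T_{J^*}$, so it can be assigned to $A\cup F_{J^*}$. The latter is a subset of $A\cup F_J$ with no neighbour in $J^*$. Consequently
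\[
|S\setminus S_1|\le c(\Gamma(S))-c(\Gamma(S_1)).
\]
This gives $|S_1|>c(\Gamma(S_1))$, and so $S_1=S$.

Thus every good superset of $J$ contains $S$. If $S\not\subseteq I$, there is no good superset. Otherwise replace $J$ by the strictly larger set $J\cup S$ and repeat. $\diamond$

\medskip
We list the fitting Nash subgraphs by backtracking, entering a branch only when it contains a solution \citep{RT}. There are three stages.
\begin{enumerate}
\item Decide which vertices of $I\setminus J_0$ belong to $J$. Apply Claim~B to $J_0$ together with the vertices accepted so far. The branch contains a solution exactly when the least good superset exists and avoids the rejected vertices.
\item Decide which vertices of $F_J$ belong to $W$. If $W^-$ is the set of vertices rejected so far, the branch contains a solution exactly when $(J,F_J\setminus W^-)$ is feasible.
\item With $D$ now fixed, decide which edges between $D$ and $P$ belong to $E'$, the edges from each $r$ to $B_r$ being compulsory. We need degree $\kappa(v)$ at each $v\in D$ and degree at least $1$ on $P$. Whether a partial choice can be completed is a network flow problem with lower bounds.
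\end{enumerate}
The search tree is binary of depth at most $n+|E|$, and each test takes polynomial time.
\end{proof}

\begin{theorem}\label{thm:list}
There is an algorithm that lists all Nash subgraphs of $(G,\kappa)$ in time $\min\{n^s,s^{O(k)}\}\,n^{O(1)}$, where $s=\ndp(G,\kappa)$ and $k\ge1$ is an upper bound on the capacities. The hidden constants are absolute.
\end{theorem}
\begin{proof}
We may assume that $n\ge3$. Run through all profiles, apply Lemma~\ref{lem:profile} to each, and discard repetitions using a search tree. The algorithm does not need to know $s$. The irredundant sets can be listed with polynomial delay, as they are easy to recognise and are closed under taking subsets. If there are $\theta$ of them, then by Lemma~\ref{lem:select} the total time is at most $\theta\,2^{|R|}s^2\,n^{O(1)}$.

Lemmas~\ref{lem:R} and~\ref{lem:irr} give $2^{|R|}\le4^\lambda\le s^K$ and $\theta\le s^{17K}$. So $\theta\,2^{|R|}s^2\le s^{18K+2}=s^{O(k)}$.

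If $s\le n$, the same lemmas give $\theta\,2^{|R|}\le(en/s)^s4^s\le e^4n^s$, while $s^2\le n^2$. If $s>n$, then $\theta\,2^{|R|}s^2\le2^{|X|+|R|}s^2\le 2^ss^2=O(n^s)$.
\end{proof}

\begin{corollary}\label{cor:few}
{\sc Few Nash Subgraphs} can be solved in time $\min\{n^t,t^{O(k)}\}\,n^{O(1)}$ when all capacities are at most $k$. In particular, it is in {\sf P} for every fixed $t$, with no restriction on the capacities.
\end{corollary}
\begin{proof}
Run the algorithm of Theorem~\ref{thm:list} for the number of steps that its bound allows when $s=t$. If it halts, count its outputs. If it does not, then $s>t$.
\end{proof}

\section{Lower Bounds for {\sc Few Nash Subgraphs}}\label{sec:lower}

The reductions in this section and the next use a common way of encoding directed cuts by capacities. Two ingredients come from the hardness proof of \citet{GNY}: subdividing edges by vertices of $X$, and using a cycle to make all gadgets change state together.

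Let $\Gamma$ be a loopless digraph, with parallel arcs allowed, that has a distinguished vertex $\omega$ of out-degree $0$. Its other vertices are called \emph{nodes}, and each has out-degree at least $1$. Some nodes of in-degree $0$ are \emph{marked}. Let $h\ge2$ be at least the in-degree of every node.

The graph $G(\Gamma,h)$ consists of the nodes and of further vertices called \emph{connectors}. Each arc has a connector, which is adjacent to the ends of the arc other than $\omega$. If the head of the arc is a node, it \emph{owns} this connector. We then attach pendant connectors to each node, also owned by that node, until every marked node owns $h-1$ connectors and every unmarked node owns $h$. There are no other edges. The degree of a node is its out-degree plus the number of connectors that it owns, and so is at least $h$.

For a set $W$ of nodes, let $\sigma(W)$ be the number of marked nodes in $W$, and let $\delta(W)$ be the number of arcs leaving $W$. The number of connectors with a neighbour in $W$ is then
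\begin{equation}\label{eq:count}
h|W|-\sigma(W)+\delta(W).
\end{equation}

In the next lemma we group variables into blocks and use one vertex for each assignment to a block, as \citet{PW} do for dominating sets. All formulas have at least one clause, and each clause is non-empty and has no repeated variable.

\begin{lemma}\label{lem:red}
Let $\varphi$ be a CNF formula with at most $w$ literals per clause, whose variables are split into $q\ell$ blocks of size $g$. Let $M$ be the maximum, over all blocks, of the total length of the clauses that meet the block. For each $h\ge2w+1$ we can construct, in time $2^g(|\varphi|+gq\ell+h)^{O(1)}$, a capacitated graph with
\[
\ndp(G,\kappa)\ge(q+1)^\ell,
\]
where equality holds if and only if $\varphi$ is unsatisfiable. If also $h\ge2^{g+1}+2qM$, the graph has uniform capacity $h$.
\end{lemma}
\begin{proof}
Split the blocks into $\ell$ \emph{bundles} of $q$ blocks each. For a clause $C=l_1\vee\dots\vee l_p$ and $j\le p$, the \emph{pattern} $(C,j)$ prescribes that $l_1,\dots,l_{j-1}$ are false and $l_j$ is true. A truth assignment agrees with exactly one pattern of $C$ if it satisfies $C$, and with none otherwise. Let $E_i$ be the set of patterns of the clauses that meet block $i$, so that $|E_i|\le M$.

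For each block $i$, create a set $X_i$ of $2^g$ \emph{values}, one for each assignment to the block, and a set $U_i$ of $M$ \emph{guards}. The digraph $\Gamma$ consists of:
\begin{itemize}
\item a directed cycle $O$ with a node $o_C$ for each clause $C$ and a node $o_x$ for each value $x$;
\item an arc from each $o_C$ to $\omega$;
\item for each value $x$, a marked node $y_x$ with an arc to $o_x$;
\item each pattern $(C,j)$, as a marked node with two parallel arcs to $o_C$.
\end{itemize}
To obtain $G$, add the values and guards to $G(\Gamma,h)$, with the following edges.
\begin{itemize}
\item Each $x\in X_i$ is adjacent to $y_x$, to all of $U_i$, and to every pattern in $E_i$ that contradicts $x$.
\item Each guard in $U_i$ is adjacent to $y_x$ for all $x\in X_i$, and to the guards of the other blocks in its bundle. It is also adjacent to all of $E_{i'}$ for every block $i'$ in its bundle, including $i'=i$.
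\end{itemize}
Nodes have capacity $h$. Every other vertex has capacity equal to its degree, and so lies in $X$. These degrees are at most $2^{g+1}+2qM$, which proves the last assertion of the lemma. The bound on the construction time is clear. Three claims complete the proof.

\claim{A}{Exactly $(q+1)^\ell$ Nash subgraphs have no node in $D$.}
Let $G'$ be obtained from $G$ by deleting the nodes. In such a Nash subgraph, $D$ is a maximal independent set of $G'$, and $E'$ consists of all edges of $G$ incident with $D$. Conversely, a maximal independent set of $G'$ contains all connectors, as these are isolated in $G'$. It therefore dominates the nodes and defines a Nash subgraph.

There are no edges of $G'$ between different bundles. Within a bundle, a maximal independent set consists either of all the values, or of one set $U_i$ together with all values outside $X_i$. This gives $q+1$ choices per bundle. $\diamond$

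\claim{B}{If $\varphi$ is satisfiable, then some Nash subgraph has a node in $D$.}
Let $\tau$ satisfy $\varphi$, and let $J$ be the set of values that agree with $\tau$. Let $W$ consist of the nodes of $O$, the nodes $y_x$ with $x\notin J$, and the patterns that agree with $\tau$. Then $J\cup W$ is independent, and we take it as a set of centres.

Let $S_x=N(x)$ for $x\in J$. For $v\in W$, start with $S_v$ equal to the set of connectors that $v$ owns. For each $y_x\in W$, add $x$ to $S_{y_x}$. For each clause $C$, let $e$ be its pattern in $W$. Move the connector of one arc $eo_C$ from $S_{o_C}$ to $S_e$, and add the connector of $o_C\omega$ to $S_{o_C}$. Now $|S_v|=h$ for all $v\in W$.

No value is uncovered. No guard is uncovered, since $J$ meets every $X_i$. The only arcs leaving $W$ are the arcs $o_C\omega$, so no connector adjacent to $W$ is uncovered. Hence no uncovered vertex is adjacent to a centre, and Lemma~\ref{lem:extend} applies. $\diamond$

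\claim{C}{If some Nash subgraph has a node in $D$, then $\varphi$ is satisfiable.}
Let $W\ne\emptyset$ be the set of nodes in $D$. Call a vertex of $G'$ \emph{charged} if it lies in $P$, as do all its neighbours in $G'$. Each charged vertex has an edge of $E'$ to $W$, so at most $h|W|$ vertices are charged.

Every connector adjacent to $W$ is charged. If $y_x\in W$ with $x\in X_i$, then $\{x\}\cup U_i\subseteq P$, so $x$ is charged. Call block $i$ \emph{bad} if $X_i\cap D=\emptyset$ and $E_i\cap W\ne\emptyset$. If $i$ is bad, then all guards of its bundle are in $P$, so the $M$ guards in $U_i$ are charged.

Suppose that there are $\beta$ bad blocks and that $W$ contains $\pi$ patterns. Then $W$ contains $\sigma(W)-\pi$ nodes $y_x$, and counting charged vertices with \eqref{eq:count} gives $\delta(W)+M\beta\le\pi$. Let $W'$ be the set of patterns in $W$ that lie in no $E_i$ with $i$ bad. Then
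\begin{equation}\label{eq:cut}
\delta(W)\le\pi-M\beta\le|W'|.
\end{equation}

Define $\tau$ by following some value in $X_i\cap D$ on each block $i$ that has one, and arbitrarily on the other blocks. Let $e\in W'$ be a pattern of $C$. Every block that meets $C$ has a value in $D$, and no value in $D$ is adjacent to $e$. Hence $e$ agrees with $\tau$. It follows that the members of $W'$ belong to distinct clauses, and that $\tau$ satisfies these clauses.

For each $e\in W'$, with clause $C$, fix a path $e\to o_C\to\omega$. These paths are arc-disjoint, and each contains an arc leaving $W$. By \eqref{eq:cut}, every arc leaving $W$ is on one of them. Each node outside $O$ has an arc into $O$ that is on none of the paths, so $W$ meets $O$. No arc of $O$ is on any of the paths, so $W$ contains all of $O$. Every arc $o_C\omega$ therefore leaves $W$ and is on one of the paths. Thus every clause has a pattern in $W'$, and $\tau$ satisfies $\varphi$.
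\end{proof}

We recall the two hypotheses \citep{IP}, writing $\nu$ for the number of variables. ETH states that, for some $\gamma_0>0$, 3-SAT cannot be solved in time $O^*(2^{\gamma_0\nu})$. By the sparsification lemma of \citet{IPZ}, it is equivalent to assume this for formulas with $O(\nu)$ clauses. By replacing each variable by copies linked in a cycle of implications, we may further require that each variable occurs in at most three clauses, each of at most three literals. SETH states that for every $\varepsilon>0$ there is a $w$ such that $w$-SAT cannot be solved in time $O^*(2^{(1-\varepsilon)\nu})$.

\begin{theorem}\label{thm:lower}
The following hold for {\sc Few Nash Subgraphs}.
\begin{description}
\item[(a)] Restricted to instances with $t\le n$, it is {\sf co-NP}-complete, even for a uniform capacity given as part of the input.
\item[(b)] Unless SETH fails, for no fixed $t\ge3$ and $\varepsilon>0$ can it be solved in time $O(n^{t-1-\varepsilon})$.
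\item[(c)] Unless ETH fails, there is a $\gamma>0$ such that, for each fixed $k\ge22$, it cannot be solved in time $t^{\gamma k/\log k}n^{O(1)}$ on graphs of uniform capacity $k$.
\end{description}
\end{theorem}
\begin{proof}
In each part we apply Lemma~\ref{lem:red} to a formula with $\nu$ variables, adding unused variables if necessary, and we take $t=(q+1)^\ell$. The resulting instance is a yes-instance exactly when the formula is unsatisfiable.

(a) A list of $t+1$ Nash subgraphs certifies a no-instance. For hardness, start from 3-SAT and take $g=\ell=1$, $q=\nu$ and $h=7+2qM$. Then $t=\nu+1\le n$.

(b) Start from $w$-SAT and take $\ell=1$, $q=t-1\ge2$, $g=\lceil\nu/q\rceil$ and $h=2w+1$. The construction time and the number of vertices are $O^*(2^{\nu/q})$. We may assume that $\varepsilon<1$. An $O(n^{q-\varepsilon})$ algorithm would then solve $w$-SAT in time $O^*(2^{(1-\varepsilon/q)\nu})$ for every $w$.

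(c) Start from 3-SAT with at most three occurrences of each variable, and take $g=1$, so that $M\le9$. Let $q=\lfloor(k-4)/18\rfloor$, $\ell=\lceil\nu/q\rceil$ and $h=k$. The graph has uniform capacity $k$ and polynomial size. Moreover, $t\le(q+1)2^{a\nu(\log k)/k}$ for an absolute constant $a$. The supposed algorithm would decide satisfiability in time $O^*(2^{a\gamma\nu})$, which contradicts ETH when $\gamma$ is small enough.
\end{proof}

A listing algorithm can be stopped early, as in the proof of Corollary~\ref{cor:few}; this way of deriving lower bounds for listing goes back to \citet{LLR}. Parts (a) and (c) therefore give the following answer to the generation question of \citet{GNY}.

\begin{corollary}
Unless ${\sf P}={\sf NP}$, the Nash subgraphs of a capacitated graph cannot be listed in time polynomial in $n$ and $\ndp(G,\kappa)$. Unless ETH fails, for every sufficiently large fixed $k$ they cannot be listed in time $\ndp(G,\kappa)\,n^{O(1)}$ on graphs of uniform capacity $k$.
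\end{corollary}

\section{Complexity of {\sc $D$-set Uniqueness} for Bounded Degree}\label{sec:D}

The digraph encoding also yields a full classification of {\sc $D$-set Uniqueness} by uniform capacity and maximum degree.

\begin{theorem}\label{thm:D}
Fix non-negative integers $k$ and $\Delta$. On graphs of uniform capacity $k$ and maximum degree at most $\Delta$, {\sc $D$-set Uniqueness} is in {\sf P} if $k\le1$ or $\Delta\le k+1$. Otherwise it is {\sf co-NP}-complete, even on bipartite graphs.
\end{theorem}
\begin{proof}
\textbf{Case 1: $k\le1$ or $\Delta\le k+1$.}
By Theorem~\ref{thm:GNY}(b), we may assume that $k\ge2$ and that there is a vertex $z\in Z$. This vertex has a neighbour $v$, and $v\notin X$. If $v\in Z$, then $X\cup Z$ is not independent. If $v\in Y$, then $L(\{v\})=N(v)\cap X$ has at most $\Delta-1\le k=\kappa(v)$ vertices. Either way, the $D$-set is not unique by Theorem~\ref{thm:GNY}(a).

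\medskip\noindent
\textbf{Case 2: $k\ge2$ and $\Delta\ge k+2$.}
Two Nash subgraphs with different $D$-sets certify a no-instance. For hardness, let $Q$ be a graph whose vertex set is partitioned into non-empty cliques $V_1,\dots,V_q$. Deciding whether $Q$ has an independent set of size $q$ is {\sf NP}-complete: in the textbook reduction from 3-SAT, each clause gives a clique and opposite literals are joined. Build a digraph $\Gamma$ from the following parts.
\begin{itemize}
\item For each $u\in V(Q)$, a directed path $P_u$ that starts at a marked node $m_u$ and continues through a node $u_f$ for each edge $f$ of $Q$ at $u$.
\item For $i=1,\dots,q$, a directed path $T_i$ that passes through a node $a_u$ for each $u\in V_i$ and ends at $\omega$. There is an arc from the last node of $P_u$ to $a_u$.
\item A directed path $T_0$ through a node $b_u$ for each $u\in V(Q)$, followed by nodes $c_1,\dots,c_q$. There is an arc from each $m_u$ to $b_u$, and from each $c_i$ to the first node of $T_i$.
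\item For each edge $f$ of $Q$, a set of $k-1$ \emph{dummy} nodes, each with an arc to $\omega$.
\end{itemize}
Every node has in-degree at most $2$ and has a directed path to $\omega$. Obtain $G$ from $G(\Gamma,k)$ by adding, for each edge $f=uv$ of $Q$, a vertex $z_f$ adjacent to $u_f$, $v_f$ and the dummy nodes of $f$. Give $G$ uniform capacity $k$.

The graph $G$ is bipartite, with the nodes on one side. Connectors have degree at most $2$, each $z_f$ has degree $k+1$, and each node has degree $k+1$ or $k+2$. Hence $X$ is the set of connectors, $Y$ is the set of nodes, and $Z$ is the set of vertices $z_f$. In particular, $X\cup Z$ is independent.

For $W\subseteq Y$, let $\zeta(W)$ be the number of vertices $z_f$ with at least two neighbours in $W$. By \eqref{eq:count}, $|L(W)|=k|W|-\sigma(W)+\delta(W)+\zeta(W)$. By Theorem~\ref{thm:GNY}(a), there is more than one $D$-set if and only if some non-empty $W\subseteq Y$ satisfies
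\begin{equation}\label{eq:D}
\delta(W)+\zeta(W)\le\sigma(W).
\end{equation}

\claim{A}{If $Q$ has an independent set $S$ of size $q$, then some non-empty $W$ satisfies \eqref{eq:D}.}
Let $W$ consist of the nodes of $T_0,\dots,T_q$ and of the paths $P_u$ with $u\in S$. Then $\delta(W)=\sigma(W)=q$ and $\zeta(W)=0$. $\diamond$

\claim{B}{If a non-empty $W$ satisfies \eqref{eq:D}, then $Q$ has an independent set of size $q$.}
Let $U=\{u:m_u\in W\}$ and $U'=\{u:V(P_u)\subseteq W\}$. Every node has a path to $\omega$, so $\delta(W)\ge1$, and $U\ne\emptyset$ by \eqref{eq:D}. Suppose that $U'$ meets exactly $p$ of the cliques, and let $\eta=1$ if $p<q$ and $\eta=0$ otherwise. Consider these paths:
\begin{itemize}
\item $P_u$, for each $u\in U\setminus U'$;
\item for each clique $V_i$ met by $U'$, the path from the last node of $P_u$, for one $u\in U'\cap V_i$, through $a_u$ and along $T_i$ to $\omega$;
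\item if $\eta=1$, a path from some $m_u$ with $u\in U$ through $b_u$, along $T_0$ to $c_i$, and along $T_i$ to $\omega$, where $V_i$ is a clique missed by $U'$.
\end{itemize}
They are arc-disjoint, and each contains an arc leaving $W$. So $\delta(W)\ge|U\setminus U'|+p+\eta$.

Let $\mu$ be the number of edges of $Q[U']$ that join different cliques. Every edge of $Q[U']$ contributes to $\zeta(W)$, and a clique on $j$ vertices has at least $j-1$ edges. So $\zeta(W)\ge|U'|-p+\mu$.

Adding the two bounds gives $\delta(W)+\zeta(W)\ge\sigma(W)+\eta+\mu$. Hence $\eta=\mu=0$, and choosing one vertex of $U'$ from each clique gives an independent set of size $q$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that the tractability of uniqueness for Nash subgraphs extends to any fixed number $t$ of Nash subgraphs. Under SETH, the best possible exponent of $n$ is within an additive constant of $t$. Listing all Nash subgraphs takes output-polynomial time for bounded capacities, but not for arbitrary capacities unless ${\sf P}={\sf NP}$. For $D$-sets with uniform capacity $k\ge2$, uniqueness is polynomial up to maximum degree $k+1$ and {\sf co-NP}-complete from maximum degree $k+2$.

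Two questions remain open. (a) For capacities at most $k$, the exponent of $t$ is $O(k)$ and, under ETH, $\Omega(k/\log k)$. What is its true order? (b) Can the Nash subgraphs be listed in time $\ndp(G,\kappa)\,n^{O(1)}$ for small capacities, for instance for uniform capacity $2$?

\end{document}
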